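\documentclass[10pt]{article}
\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\bf Dominant Polynomial-Chaos Modes from Monte Carlo Data:\\
The Sharp Sample-Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery theorem for coded Hankel polynomial chaos identifies the active
modes of a sparse expansion under an implicit stability condition and gives no
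sample size. We prove an unconditional recovery theorem for noisy Monte Carlo
data and show that its exponential rate is optimal. For independent continuous
inputs and bounded coordinate degree, the required number of observations is
governed by fractional moments of the basis functions. At a fixed
signal-to-noise ratio our upper and lower bounds differ by a factor polynomial
in the sparsity, the interaction order $k$, and the logarithm of the number of
candidates. For multilinear Legendre expansions the rate is
$(2\sqrt3/(e\log3))^k\approx1.16^k$. Coherence bounds give $3^k$, and a
restricted isometry cannot hold below $1.54^k$. The main tool is an inequality
showing that cancellation among the terms of a sparse expansion costs only a
polynomial factor. For $s$ modes in $d$ variables with $s\log^2d=o(k)$, a
dictionary-free decoder attains the optimal rate in both sample size and
running time.
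\end{abstract}

\section{Introduction}
\label{sec:intro}

A polynomial chaos expansion (PCE) describes a response in the orthonormal
polynomials of its random inputs \cite{XK}. When few modes are active, their
multi-indices tell which inputs interact and at what degree, and sparse
regression is the usual way to find them \cite{BS,DO,RW}. Often the data are
noisy observations at independent draws of the inputs. For such data the
standard guarantees ask for a sample size proportional to the coherence of the
basis \cite{CP,HD}. For Legendre modes of coordinate degree at most $p$
involving at most $k$ variables, the coherence is $(2p+1)^k$. Envelope bounds
weaken the dependence on the degree \cite{TW}. Among methods that avoid the full
dictionary, Andoni et al.\ \cite{APVZ} learn sparse polynomials from random
examples at a cost polynomial in a degree-dependent constant. Choi, Iwen and
Volkmer \cite{CIV} use structured grids whose size contains the square of the
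coherence. These results do not determine the optimal dependence on $k$.

Deng and Yang \cite{DY} introduced a spectral alternative, coded Hankel
polynomial chaos (CH-PC). Their end-to-end theorem \cite[Theorem~3.13]{DY}
treats an exactly sparse expansion on a candidate set $\A$ under Gaussian noise.
It bounds the failure probability of voting over $Q$ phases by
$\delta+|\A|\exp(-2Q(1/2-\pi_\delta)^2)$, provided that a bad-phase probability
$\pi_\delta$ is below $1/2$. This hypothesis involves unspecified stability
constants and an unestimated integration error, and sample-complexity bounds are
left open. With Monte Carlo weights, the noise radius in the hypothesis does not
tend to zero as the sample size $N$ grows. Moreover, a probe with radii $r$ has
noise variance $\sigma^2N^{-1}\sum_{\alpha\in\A}r^{2\alpha}$, while a mode has
amplitude $c_\alpha r^\alpha$. The most attenuated mode therefore exceeds the
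noise of a probe only when $N\ge|\A|\sigma^2/c_\alpha^2$. On a tensor-product
set, $|\A|=(p+1)^d$.

We keep the sparsity and noise model of that theorem and ask how many Monte
Carlo observations are needed by the best possible method. Let $\lambda$ be the
ratio of the smallest active amplitude to the noise level, and put
\begin{equation}
m_*=\max_{\alpha\in\A}\ \max_{0\le q\le2}\ \frac1{\lambda^q\,\E|\Psi_\alpha|^q},
\qquad m_0=\max\{m_*,e^{\eta k}\},
\label{eq:critical}
\end{equation}
where $\eta>0$ is arbitrary. Theorem~\ref{thm:main} shows that the least sample
size $N_*$ for recovering every support of size at most $s$ with probability
$1-\delta$ satisfies
\[
\frac{m_*-1}{2}\log\frac1{4\delta}\ \le\ N_*\ \le\
(2sk)^C\,m_0\log\frac{m_0|\A|}{\delta}.
\]
Here $C$ depends only on the marginal laws, $p$ and $\eta$. Nothing is assumed
about the shape of $\A$, the separation of the active modes, or the largest
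coefficient.

Several ingredients are established. Exponential tilting goes back to Cram\'er
and Chernoff \cite{Ch}, and the passage from truncated moments to empirical
lower bounds is the small-ball method \cite{Me}. Lemma~\ref{lem:extract} adapts
an idea from noisy population recovery, due to Lovett and Zhang \cite{LZ} and
De, Saks and Tang \cite{DST}: attenuate the distant indices and invert
approximately on the subsets of the nearby ones. Complex analysis was used for
such inverses by Moitra and Saks \cite{MS}. Our decoder resembles the
$D^2$-sampling scheme for clustering in \cite{JKS}, and squared responses are
also used in \cite{APVZ}. The closest sharp threshold we know is Weinberger's
\cite{We}, for regression in a known low-degree subspace on the Boolean cube.
That result concerns prediction at the parametric rate and involves no unknown
support.

There are three contributions. First, we show that a sparse expansion is as
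visible above the noise as its most visible term, up to a polynomial factor.
Second, we deduce the two-sided sample bound and the exact exponent. Third, we
give a decoder that attains this exponent without enumerating $\A$.
Section~\ref{sec:population} contains the population-level theory and
Section~\ref{sec:recovery} the finite-data results. Section~\ref{sec:scope}
covers approximate sparsity and limitations, and Section~\ref{sec:rates}
evaluates the rates.

\section{Polynomial-chaos modes and population-level visibility}
\label{sec:population}

A mode with many factors is tiny at most inputs, so noisy data reveal it only
through rare observations. This section locates those observations and proves
that the other modes cannot hide them.

\subsection{Polynomial-chaos model and resolution weights}

Fix $p\ge1$, $\eta>0$, and a finite family $\mathfrak F$ of absolutely
continuous probability measures on $\mathbb R$ with all moments finite. Positive
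constants $C,c$ depend only on $(\mathfrak F,p,\eta)$ and may change from line
to line. Let $\rho=\rho_1\otimes\cdots\otimes\rho_d$ with
$\rho_\ell\in\mathfrak F$. The orthonormal polynomial $\psi_a^{(\ell)}$ of
$\rho_\ell$ has exactly $a$ zeros, all simple, and $\psi_0^{(\ell)}=1$. Put
$\Psi_\alpha(\xi)=\prod_\ell\psi^{(\ell)}_{\alpha_\ell}(\xi_\ell)$.
Expectations of functions of $\xi$ are taken under $\rho$ unless indicated.

Write $\dist$ for Hamming distance and $|\alpha|_0=\dist(\alpha,0)$. The
candidate set is any $\A\subset\{0,\ldots,p\}^d$ with
$k=\max_{\alpha\in\A}|\alpha|_0\ge1$. An expansion is \emph{$s$-sparse} if it is
a real combination of at most $s$ modes from $\A$. The response and the data are
\begin{equation}
Y=\sum_{\alpha\in\Sset}c_\alpha\Psi_\alpha,\quad \Sset\subset\A,\quad
|\Sset|\le s,\quad|c_\alpha|\ge c_{\min},\qquad
y_n=Y(\xi^{(n)})+\varepsilon_n,
\label{eq:model}
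\end{equation}
where $\xi^{(n)}\sim\rho$ and $\varepsilon_n\sim\mathcal N(0,\sigma^2)$,
$1\le n\le N$, are all independent. The positive numbers $s,c_{\min},\sigma$ are
given, and $\lambda=c_{\min}/\sigma$. The order $|\Sset|$ is unknown.

For a level $m\ge e^{\eta k}$ define
\[
\omega_\alpha=\min_{0<q\le2}\bigl(m\,\E|\Psi_\alpha|^q\bigr)^{1/q},\qquad
F_\alpha=\frac{\Psi_\alpha}{\omega_\alpha},\qquad
\Bigl\lVert\sum_\alpha c_\alpha\Psi_\alpha\Bigr\rVert_*
=\max_\alpha\omega_\alpha|c_\alpha|.
\]
The expression being minimized tends to infinity as $q\to0$, so it has a
minimizer $q_\alpha$. By construction,
\begin{equation}
\E|F_\alpha|^q\ge\frac1m=\E|F_\alpha|^{q_\alpha}\qquad(0<q\le2).
\label{eq:normalization}
\end{equation}
If $m\ge L^2m_*$ with $L\ge1$, then $\lambda^qm\E|\Psi_\alpha|^q\ge L^2\ge L^q$.
Hence
\begin{equation}
m\ge L^2m_*\quad\Longrightarrow\quad\lambda\omega_\alpha\ge L
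\quad\text{for all }\alpha\in\A.
\label{eq:margin}
\end{equation}
We measure visibility by $J(g)=\E\min\{g^2,1\}$, and often use
$\min\{x^2,1\}\le|x|^q$ for $0\le q\le2$.

\subsection{Tilted measures and their separation}

Let $\mu_{\ell,a}^q$ be the probability measure proportional to
$|\psi_a^{(\ell)}|^q\rho_\ell$. It is continuous in $q$ in total variation. Set
\[
\mu_\alpha=\bigotimes_{\ell=1}^d\mu_{\ell,\alpha_\ell}^{q_\alpha}
=m|F_\alpha|^{q_\alpha}\rho .
\]

\begin{lemma}[Informative window]
\label{lem:window}
There is a constant $q_0\in(0,1]$ such that $q_\alpha\ge q_0$ for all
$\alpha\in\A$. For each $\alpha\in\A$ there are $t\in(0,1]$ with
$t^{q_\alpha}=t^2$ and a set $W$ such that
\[
|F_\alpha|\ge t/C\ \text{ on }W,\qquad \rho(W)\ge\frac1{C\sqrt k\,m\,t^2}.
\]
\end{lemma}

\begin{proof}
The function $\Lambda(q)=\log\E|F_\alpha|^q$ is smooth for $q>0$, and
$\Lambda'(q_\alpha)=\E_{\mu_\alpha}\log|F_\alpha|$. Put
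$t=\exp\Lambda'(q_\alpha)$. By \eqref{eq:normalization}, $q_\alpha$ minimizes
$\Lambda$ on $(0,2]$. Thus $t=1$ if $q_\alpha<2$, and $t\le1$ if $q_\alpha=2$.
In the first case
\[
\eta k\le\log m=\KL(\mu_\alpha\|\rho)
\le k\max_{\ell,a}\KL(\mu_{\ell,a}^{q_\alpha}\|\rho_\ell).
\]
Each of the finitely many functions $\KL(\mu_{\ell,a}^q\|\rho_\ell)$ tends to
zero as $q\to0$, by dominated convergence. This gives $q_0$.

Under $\mu_\alpha$, the variable $X=\log(|F_\alpha|/t)$ is a sum of
$j=|\alpha|_0$ independent centered variables. By compactness of $[q_0,2]$,
their variances lie in $[1/C,C]$ and their third absolute moments are at most
$C$. For $j\ge w^2$ the Berry--Esseen theorem gives
$\mu_\alpha(|X|\le w)\ge(cw-C)/\sqrt j$. Fix $w$ with $cw-C\ge1$. The remaining
values of $j$ are bounded, so Chebyshev's inequality handles them after $w$ is
enlarged. Therefore $W=\{|X|\le w\}$ has $\mu_\alpha(W)\ge1/(2\sqrt k)$, and
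\[
\rho(W)=\frac1m\E_{\mu_\alpha}\bigl[|F_\alpha|^{-q_\alpha}\mathbf 1_W\bigr]
\ge\frac{e^{-2w}}{2\sqrt k\,m\,t^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Separation of tilted measures]
\label{lem:overlap}
If $a\ne a'$ and $q,q'\in[q_0,2]$, then $\mu_{\ell,a}^q\ne\mu_{\ell,a'}^{q'}$.
There is a constant $\gamma\in(0,1)$ such that
\[
\E\,|F_\alpha|^{q_\alpha/2}|F_\beta|^{q_\beta/2}
\le\gamma^{\dist(\alpha,\beta)}/m\qquad(\alpha,\beta\in\A).
\]
\end{lemma}

\begin{proof}
Equality of the measures makes $|\psi_a|^q$ proportional to $|\psi_{a'}|^{q'}$
on a set of positive Lebesgue measure, and hence on an interval by analyticity.
Then $q\psi_a'/\psi_a=q'\psi_{a'}'/\psi_{a'}$ as rational functions. Counting
poles gives $a=a'$.

By compactness, the Hellinger affinity of any two such measures with $a\neq a'$
is at most some $\gamma<1$. The expectation in the statement is $1/m$ times the
affinity of $\mu_\alpha$ and $\mu_\beta$. That affinity factorizes over the
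coordinates, and every factor is at most one.
\end{proof}

\subsection{Control of cancellation}

Separation makes distant modes small on the window of a given mode. Nearby modes
can still cancel it. The next lemma removes this cancellation by filtering on
logarithmically many coordinates, chosen from a family of polynomial size.

\begin{lemma}[Extraction of a large partial sum]
\label{lem:extract}
Let $M\ge2$, and let $D_1,\ldots,D_s$ be finite sets of which only $D_1$ is
empty. There is a family $\U$ of at most $(sM)^C$ sets, each of size at most
$C\log(sM)$, with the following property. Whenever real numbers $T_i$ satisfy
$|T_i|\le M\gamma^{|D_i|}|T_1|$ for all $i$, some $U\in\U$ satisfies
\[
\Bigl|\sum_{i:\,U\subset D_i}T_i\Bigr|\ge(sM)^{-C}|T_1|.
\]
\end{lemma}

\begin{proof}
We may assume $T_1=1$. Write $G_U=\sum_{i:\,U\subset D_i}T_i$ and
\[
\varphi(z)=\sum_iT_iz^{|D_i|}=\sum_UG_U(z-1)^{|U|},\qquad
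\chi(z)=\frac{1-\gamma^2z}{1-z}.
\]
Then $\varphi(0)=\chi(0)=1$. On $|z|=1/\gamma$ we have $|\varphi|\le sM$ and
$|\chi|=\gamma$. On $|z-1|=1/2$ we have $|\chi|\le2$. Let $n$ be the least
integer with $sM\gamma^n\le1/2$. The only possible poles of $\varphi\chi^n/z$
are $0$ and $1$, so
\[
\frac1{2\pi\mathrm i}\oint_{|z|=1/\gamma}\varphi\chi^n\frac{dz}z
=1+\sum_UG_U\,\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(z-1)^{|U|}\chi^n\frac{dz}z .
\]
The left side has modulus at most $1/2$. The factor multiplying $G_U$ vanishes
for $|U|\ge n$ and otherwise has modulus at most $2^n$. Consequently
\begin{equation}
\sum_{|U|<n}|G_U|\ge2^{-n-1}.
\label{eq:derivatives}
\end{equation}

Fix $\theta\in(0,1)$ with $\gamma(1+\theta)<1$, and let $L$ be the least integer
such that
\[
sM\theta^{-n}\bigl(\gamma(1+\theta)\bigr)^L\le2^{-n-2}.
\]
Both $n$ and $L$ are at most $C\log(sM)$. Let $\U$ consist of the sets $U$ with
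$|U|<n$ that lie in some $D_i$ with $|D_i|\le L$. This family does not depend on
the $T_i$, and $|\U|\le s2^L$.

A set $D_i$ has at most $\theta^{-n}(1+\theta)^{|D_i|}$ subsets of size less
than $n$. Only indices with $|D_i|>L$ contribute to the terms of
\eqref{eq:derivatives} with $U\notin\U$. Those terms therefore sum to at most
$2^{-n-2}$. Hence some $U\in\U$ has $|G_U|\ge2^{-n-2}/(s2^L)$.
\end{proof}

\begin{lemma}[Cost of one coordinate filter]
\label{lem:filter}
Fix $\ell$ and $a$, and let $\Pi g$ be obtained from an expansion $g$ on $\A$ by
deleting the terms whose $\ell$th degree is $a$. Then $J(\Pi g)\le CJ(g)$.
\end{lemma}

\begin{proof}
Fix all coordinates except the $\ell$th, and let $v$ be the conditional mean of
$g^2$. By Parseval's identity, the conditional mean of $\min\{(\Pi g)^2,1\}$ is
at most $\min\{v,1\}$. Norm equivalence for univariate polynomials of degree at
most $p$ bounds the conditional mean of $g^4$ by $Cv^2$. By the Paley--Zygmund
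inequality, $g^2\ge v/2$ has conditional probability at least $c$. So the
conditional mean of $\min\{g^2,1\}$ is at least $(c/2)\min\{v,1\}$. Integrate
over the other coordinates.
\end{proof}

\begin{theorem}[Visibility of sparse expansions]
\label{thm:visibility}
Let $m\ge e^{\eta k}$. Every $s$-sparse $g$ with $\norm g_*=1$ satisfies
\[
\frac{(2sk)^{-C}}m\le J(g)\le\frac{s^2}m .
\]
\end{theorem}

\begin{proof}
Write $g=\sum_\beta b_\beta F_\beta$ with $|b_\beta|\le1=|b_\alpha|$. The upper
bound follows from $\min\{g^2,1\}\le s\sum_\beta|F_\beta|^{q_\beta}$, where the
sum is over the support of $g$.

Take $t$ and $W$ for $\alpha$ from Lemma~\ref{lem:window}. On $W$ we have
$|F_\alpha|^{q_\alpha/2}\ge t/C$. Let $M\ge2$ and
$n_\beta=\dist(\alpha,\beta)$. Since $\gamma^{n_\beta}t\le1$, the inequality
$|F_\beta|>M\gamma^{n_\beta}t$ implies
$|F_\beta|^{q_\beta/2}\ge M^{q_0/2}\gamma^{n_\beta}t$. Markov's inequality and
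Lemma~\ref{lem:overlap} give
\[
\rho\bigl(W\cap\{|F_\beta|>M\gamma^{n_\beta}t\}\bigr)
\le\frac{C}{m\,t^2M^{q_0/2}}\le C\sqrt k\,M^{-q_0/2}\rho(W).
\]
Choose $M=(2sk)^{C}$ so that the right side is at most $\rho(W)/(2s)$. On a set
$W'\subset W$ with $\rho(W')\ge\rho(W)/2$, all terms then satisfy
\[
|b_\beta F_\beta|\le CM\gamma^{n_\beta}|b_\alpha F_\alpha|.
\]

Apply Lemma~\ref{lem:extract} at each point of $W'$, with $CM$ in place of $M$
and $D_\beta=\{\ell:\beta_\ell\ne\alpha_\ell\}$. The family $\U$ is the same at
every point. By the pigeonhole principle there is one $U\in\U$ for which
$g_U=\sum_{\beta:\,U\subset D_\beta}b_\beta F_\beta$ satisfies
$|g_U|\ge(2sk)^{-C}t$ on a set of measure at least $(2sk)^{-C}\rho(W)$. By
Lemma~\ref{lem:window}, $J(g_U)\ge(2sk)^{-C}/m$.

Finally, $g_U$ arises from $g$ by deleting, for each $\ell\in U$, the terms with
$\beta_\ell=\alpha_\ell$. Lemma~\ref{lem:filter} gives
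$J(g_U)\le C^{|U|}J(g)$, and $|U|\le C\log(2sk)$.
\end{proof}

\section{Noise-robust recovery from Monte Carlo data}
\label{sec:recovery}

We first transfer Theorem~\ref{thm:visibility} to the sample, uniformly over
sparse expansions. This yields the recovery theorem, which a two-point argument
shows to be sharp. The last two subsections replace exhaustive search by a
dictionary-free decoder. Throughout, $\norm g_N^2=\sum_ng(\xi^{(n)})^2$, and
$P_I$ is the orthogonal projection of $\mathbb R^N$ onto the span of the sampled
modes indexed by $I$.

\subsection{Finite-data lower bound and coefficient error}

\begin{proposition}[Uniform empirical visibility]
\label{prop:empirical}
Let $m\ge e^{\eta k}$, $\Theta\ge1$, $0<\delta\le1/2$, and
$N\ge(2sk)^Cm\,(\Theta+\log(m|\A|/\delta))$. With probability at least
$1-\delta$,
\[
\sum_{n=1}^N\min\{g(\xi^{(n)})^2,1\}\ge\Theta
\]
for all $2s$-sparse $g$ with $\norm g_*=1$. On this event,
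$\norm g_N\ge\sqrt\Theta\norm g_*$ for every $2s$-sparse $g$.
\end{proposition}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL}.
Suppose a class of sets has at most $K$ traces on any $2N$ points, and put
$\Delta=\log(4K/\delta)$. Then, with probability at least $1-\delta$, every set
$E$ in the class satisfies $\rho(E)-\rho_N(E)\le2\sqrt{\rho(E)\Delta/N}$, where
$\rho_N$ is the empirical measure. In particular,
$N\rho_N(E)\ge N\rho(E)/2-2\Delta$.

Consider the sets $\{g^2>u\}$ with $g$ $2s$-sparse and $u>0$. For a fixed
support, each is a union of two half-spaces in at most $2s$ features. Sauer's
lemma allows $K=|\A|^{2s}(2N+1)^{4s+2}$. Integrating over $u\in(0,1)$ and using
Theorem~\ref{thm:visibility} gives
\[
\sum_n\min\{g(\xi^{(n)})^2,1\}\ge\frac{Nv}2-Cs\log\frac{N|\A|}\delta,
\qquad v=\frac{(4sk)^{-C}}m .
\]
Since $Cs\log N\le Nv/4+Cs\log(4Cs/v)$, the right side is at least $\Theta$
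under the stated condition. The last assertion follows by homogeneity.
\end{proof}

\begin{proposition}[Mode-wise coefficient error]
\label{prop:error}
Let $m\ge e^{\eta k}$, $0<\delta\le1/2$, and
$N\ge(2sk)^Cm\log(m|\A|/\delta)$. With probability at least $1-\delta$, every
$s$-sparse $\widehat Y$ with $\lVert y-\widehat Y\rVert_N\le\norm{y-Y}_N$
satisfies
\[
|\widehat c_\alpha-c_\alpha|<\sigma/\omega_\alpha\qquad(\alpha\in\A).
\]
\end{proposition}

\begin{proof}
Put $\Gamma=\sqrt{2s}+\sqrt{2\log(2|\A|^{2s}/\delta)}$. Condition on the inputs.
Gaussian concentration and a union bound show that, with probability at least
$1-\delta/2$,
\begin{equation}
\norm{P_I\varepsilon}_2\le\sigma\Gamma
\qquad\text{for all }I\subset\A\text{ with }|I|\le2s.
\label{eq:noise}
\end{equation}
For $g=\widehat Y-Y$, the residual condition gives
$\norm g_N^2\le2\sum_n\varepsilon_ng(\xi^{(n)})$. Hence
\begin{equation}
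\norm g_N\le2\max_{|I|\le2s}\norm{P_I\varepsilon}_2 .
\label{eq:basic}
\end{equation}
Proposition~\ref{prop:empirical}, with $\Theta=9\Gamma^2$ and $\delta/2$, now
gives $\norm g_*\le2\sigma/3$.
\end{proof}

\subsection{End-to-end recovery and its optimality}

\begin{proposition}[Detection limit]
\label{prop:lower}
Suppose $J(g/\sigma)\le1/m$ with $m>1$. A test that distinguishes the responses
$Y$ and $Y+g$, with both error probabilities at most $\delta$, requires
$N\ge\frac{m-1}2\log\frac1{4\delta}$.
\end{proposition}

\begin{proof}
The Hellinger affinity of one observation is
$\E\exp(-g^2/(8\sigma^2))\ge1-1/m$. The sum of the two error probabilities is at
least half the squared affinity of the full samples \cite[Lemma~2.3]{Ts}. Thus
$4\delta\ge(1-1/m)^{2N}\ge e^{-2N/(m-1)}$.
\end{proof}

Taking $g=\sigma F_\alpha$ shows that a coefficient change of size
$\sigma/\omega_\alpha$ needs about $m$ observations to be detected. So
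Proposition~\ref{prop:error} is sharp for each mode separately, up to the
oversampling factor.

Let $N_*(\delta)$ be the least $N\ge1$ for which some estimator returns $\Sset$
with probability at least $1-\delta$ for every response in \eqref{eq:model}.

\begin{theorem}[End-to-end recovery at the optimal rate]
\label{thm:main}
Let $0<\delta<1/4$, and define $m_*$ and $m_0$ by \eqref{eq:critical}. Let
$\widehat Y$ be a best $s$-sparse least-squares fit to the data, and put
$\widehat\Sset=\{\alpha:|\widehat c_\alpha|>c_{\min}/2\}$. If
\[
N\ge(2sk)^C\,m_0\log\frac{m_0|\A|}\delta,
\]
then $\widehat\Sset=\Sset$ with probability at least $1-\delta$. Conversely,
\[
N_*(\delta)\ge\frac{m_*-1}2\log\frac1{4\delta}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:error} with $m=4m_0$. By \eqref{eq:margin},
$\sigma/\omega_\alpha\le c_{\min}/2$, so thresholding returns $\Sset$. For the
converse we may assume $m_*>1$. If $\alpha$ attains the maximum in
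\eqref{eq:critical}, then $J(\lambda\Psi_\alpha)\le1/m_*$. Apply
Proposition~\ref{prop:lower} to the responses $0$ and $c_{\min}\Psi_\alpha$.
\end{proof}

The term $e^{\eta k}$ matters only at very small noise. Indeed, take
$\eta=-\log\max\E|\psi_a|>0$, with the maximum over $\mathfrak F$ and
$1\le a\le p$. The choice $q=1$ in \eqref{eq:critical} then gives
$m_0\le\max\{1,\lambda\}\,m_*$.

\subsection{Coordinate decoding and the dictionary-free algorithm}

Inputs at which an undiscovered mode $\beta$ is large resemble draws from
$\mu_\beta$. This is a product measure, so $\beta$ can be read from such draws
one coordinate at a time.

\begin{lemma}[Coordinate decoder]
\label{lem:decoder}
There are a constant $c_0>0$ and a map $\mathsf D$ from $r$-tuples of inputs to
$\{0,\ldots,p\}^d$ with the following property. For $r$ independent draws from
any $\mu_\beta$, the events $\mathsf D_\ell\ne\beta_\ell$ are independent, and
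each has probability at most $2e^{-c_0r}$.
\end{lemma}

\begin{proof}
For fixed $\ell$, the families $\{\mu_{\ell,a}^q:q_0\le q\le2\}$, $0\le a\le p$,
are compact in Kolmogorov distance. They are disjoint by
Lemma~\ref{lem:overlap}, hence separated by a constant $\zeta>0$. Fix a finite
$\zeta/4$-net in each. Let $\mathsf D_\ell$ be the degree whose net is nearest to
the empirical law of the $\ell$th coordinates. This is correct whenever the
empirical law is within $\zeta/4$ of the true law. By the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, that fails with probability
at most $2e^{-r\zeta^2/8}$.
\end{proof}

We will choose constants $C_1,\ldots,C_5\ge1$ in this order, and then a large
constant $H_0$. Put $H=\max\{H_0,s,d,1/\lambda\}$ and
\[
m=H^{2C_4}m_0,\quad N=\lceil H^{C_2}m\rceil,\quad r=\lceil C_1\log H\rceil,\quad
R=\lceil C_5\log H\rceil,\quad Q=\lceil2H^{(2C_3+3)r+1}\rceil.
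\]
The algorithm explores a tree of index sets, starting from $I=\emptyset$.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=1.8cm]
\item Compute the least-squares fit on $I$ and its residuals $e_n$. If $|I|=s$,
end this branch.
\item Set $\pi_n=e_n^2\,\mathbf 1\{|e_n|>2\sigma H^2\}$. Unless all weights
vanish, draw $Q$ tuples of $r$ observations, all independently and with
probabilities proportional to $\pi_n$. Apply $\mathsf D$ to the inputs of each
tuple.
\item For every $\alpha\in\A\setminus I$ within distance $R$ of $0$, of a member
of $I$, or of a decoded index, repeat Steps 1--3 for $I\cup\{\alpha\}$.
\item Among all fits computed, take one with the smallest residual norm. Return
the indices whose coefficients exceed $c_{\min}/2$ in modulus.
\end{enumerate}

\subsection{Analysis of the decoder}

All nodes use the same observations. To handle this dependence, we collect
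properties of the data that make no reference to the fitted residuals. For
$\beta\in\Sset$ define
\[
z_\beta=\frac{4H^2}{\lambda\omega_\beta},\qquad
Z_\beta=z_\beta+2H^{C_3}\sum_{\alpha\in\Sset:\ \dist(\alpha,\beta)>R}|F_\alpha|.
\]

\begin{lemma}[Regular data]
\label{lem:regular}
The constants can be chosen so that the following hold with probability at least
$1-6/H$.
\begin{enumerate}[label=(\alph*)]
\item The conclusion of Proposition~\ref{prop:empirical} holds with
$\Theta=H^6$.
\item $|\varepsilon_n|\le\sigma H^2$ for all $n$, and
$\norm{P_I\varepsilon}_2\le\sigma H^2$ for all $|I|\le2s$.
\item $\norm{F_\beta}_N\le H^{C_3}$ for all $\beta\in\Sset$.
\item $\sum_n\min\{F_\beta^2,Z_\beta^2,1\}(\xi^{(n)})\le1$ for all
$\beta\in\Sset$ with $|\beta|_0>R$.
\item For each $\beta\in\Sset$, consider the ordered tuples of distinct indices
$n_1,\ldots,n_r$ that $\mathsf D$ maps to distance more than $R$ from $\beta$.
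The sum of $\prod_i|F_\beta(\xi^{(n_i)})|^{q_\beta}$ over these tuples is at
most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $C_1=4/c_0$, so that $2de^{-c_0r}\le e^{-c_0r/2}$. The moments
$\E|\psi_a|^q$ are bounded below on $[0,2]$, so $\log m_0\le CH$. Whatever
$C_2$ and $C_4$ are, a large $H_0$ therefore ensures $\log(N|\A|H)\le H^2$.
Thus $C_2$ can be fixed, independently of $C_4$, so that (a) fails with
probability at most $1/H$. The Gaussian tail bound and \eqref{eq:noise} show
that (b) fails with probability at most $2/H$. Note that $N/m\le2H^{C_2}$.

By \eqref{eq:normalization} and Markov's inequality,
\[
\sum_{\beta\in\Sset}\sum_n|F_\beta(\xi^{(n)})|^{q_\beta}\le H^{C_2+3}
\]
with probability at least $1-1/H$. The $\ell_2$ norm is at most the
$\ell_{q_\beta}$ quasi-norm, so (c) holds with $C_3=(C_2+3)/q_0$.

For (d) we bound the contribution of each summand of $Z_\beta$. If
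$\dist(\alpha,\beta)>R$, Lemma~\ref{lem:overlap} gives
\[
\E\min\{F_\beta^2,4H^{2C_3}F_\alpha^2,1\}
\le4H^{2C_3}\E|F_\alpha|^{q_\alpha/2}|F_\beta|^{q_\beta/2}
\le4H^{2C_3}\gamma^R/m .
\]
For the constant summand, \eqref{eq:margin} gives $z_\beta\le4H^{2-C_4}\le1$
once $C_4\ge3$. For $a\ge1$, the derivative of $\log\E|\psi_a^{(\ell)}|^q$ at
$q=2$ is $\frac12\KL(\mu_{\ell,a}^2\|\rho_\ell)>0$. Fix $\theta\in(0,1/2)$ such
that all these derivatives are at least $\theta$ on $[2-2\theta,2]$. We use
$\min\{F_\beta^2,z_\beta^2\}\le z_\beta^{2-q}|F_\beta|^q$ in two cases. If
$q_\beta\le2-\theta$, the choice $q=q_\beta$ bounds the expectation by
$z_\beta^\theta/m$. Otherwise, the choice $q=q_\beta-\theta$ bounds it by
\[
(z_\beta\omega_\beta)^\theta e^{-\theta^2|\beta|_0}/m
\le(4H^3)^\theta e^{-\theta^2R}/m .
\]
Now $Z_\beta$ is at most $s$ times its largest summand. The expected total of
the sums in (d) is therefore at most
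\[
2H^{C_2+3}\Bigl[(4H^{2-C_4})^\theta+(4H^3)^\theta e^{-\theta^2R}
+4H^{2C_3+1}\gamma^R\Bigr].
\]
This is at most $1/H$ for large $C_4$ and $C_5$, and Markov's inequality
applies.

For (e), recall that $|F_\beta|^{q_\beta}\rho=\mu_\beta/m$. By
Lemma~\ref{lem:decoder}, the expected total of the sums is at most
\[
s\,(N/m)^r(2de^{-c_0r})^R\le H\bigl(2H^{C_2}e^{-c_0R/2}\bigr)^r .
\]
For large $C_5$ this is at most $1/(2H)$, and Markov's inequality applies again.
\end{proof}

\begin{lemma}[Discovery of a new mode]
\label{lem:progress}
Fix data satisfying (a)--(e), and let $I\subsetneq\Sset$. With probability at
least $1-e^{-H}$ over the draws in Step 2, some index tried in Step 3 belongs to
$\Sset\setminus I$.
\end{lemma}

\begin{proof}
We may assume that every $\beta\in\Sset\setminus I$ has distance more than $R$
from $I\cup\{0\}$, since otherwise Step 3 succeeds. Put
$u=\sum_{\beta\in\Sset\setminus I}c_\beta\Psi_\beta$ and $b=\norm u_*$. Then
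$b\ge\sigma\lambda\omega_\beta\ge\sigma$ for all $\beta\in\Sset\setminus I$. A
subscript $n$ denotes evaluation at $\xi^{(n)}$.

The residual is $e_n=u_n-h_n+\varepsilon_n$, where $h$ is the expansion on $I$
with sample vector $P_I(u+\varepsilon)$. Properties (c), (b) and (a) give, in
turn,
\[
\norm u_N\le bH^{C_3+1},\qquad\norm h_N\le2bH^{C_3+1},\qquad
\norm h_*\le bH^{C_3}.
\]
If $\pi_n>0$, then $|e_n|\le2|u_n-h_n|$ by (b). Hence
\begin{equation}
\sum_n\pi_n\le36\,b^2H^{2C_3+2}.
\label{eq:total}
\end{equation}

Call $n$ \emph{clean} if $|u_n|>2|h_n|+4\sigma H^2$. For clean $n$ we have
$|e_n|>|u_n|/2>2\sigma H^2$, so $\pi_n\ge u_n^2/4$. For any other $n$, the bound
on $\norm h_*$ gives $|u_n|/b\le Z_{\beta,n}$ for every
$\beta\in\Sset\setminus I$.

By (a), $\sum_n\min\{u_n^2/b^2,1\}\ge H^6$. Also
$|u_n|/b\le s\max_{\beta\in\Sset\setminus I}|F_{\beta,n}|$. So there is a
$\beta\in\Sset\setminus I$ for which the numbers
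\[
\kappa_n=\min\{u_n^2/b^2,\ F_{\beta,n}^2,\ 1\}
\]
sum to at least $H^6/s^3\ge H^3$. By (d), the clean indices contribute at least
$H^3-1\ge r$ to this sum.

Give a tuple the weight $\prod_i\kappa_{n_i}$. Since $\kappa_n\le1$, the ordered
$r$-tuples of distinct clean indices have total weight at least
$r(r-1)\cdots1\ge1$. Since $\kappa_n\le|F_{\beta,n}|^{q_\beta}$, property (e)
shows that those decoded to within distance $R$ of $\beta$ have total weight at
least $1/2$. By \eqref{eq:total}, a clean index $n$ is drawn with probability at
least $\kappa_nH^{-2C_3-3}$ once $H_0\ge144$. One tuple thus succeeds with
probability at least $\frac12H^{-(2C_3+3)r}$. All $Q$ tuples fail with
probability at most $e^{-H}$.
\end{proof}

We assign unit cost to real arithmetic, random draws, membership tests for $\A$,
and evaluations of the finitely many distribution functions in
Lemma~\ref{lem:decoder}.

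\begin{theorem}[Dictionary-free recovery]
\label{thm:fast}
Let $0<\delta<1/4$. Under \eqref{eq:model}, majority voting over
$O(\log(1/\delta))$ runs of Steps 1--4 on independent data returns $\Sset$ with
probability at least $1-\delta$. It uses
\[
N_{\mathrm{tot}}\le H^Cm_0\log(1/\delta)\ \text{ observations and at most }\
N_{\mathrm{tot}}\exp(Cs\log^2H)\ \text{ operations.}
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:progress} at most $s$ times along one branch. With
probability at least $1-6/H-He^{-H}\ge3/4$, the data are regular and the set
$\Sset$ is visited. The fit selected in Step 4 then has residual norm at most
$\norm{y-Y}_N$. By \eqref{eq:basic}, (a) and (b), it satisfies
$\lVert\widehat Y-Y\rVert_*\le2\sigma/H<\sigma$. Since
$\lambda\omega_\alpha\ge2$, the run returns $\Sset$. Hoeffding's inequality
gives the bound for the majority vote.

A node has at most $(Q+s+1)(dp+1)^R\le\exp(C\log^2H)$ children, and the depth is
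at most $s$. The work at one node is at most $N\exp(C\log^2H)$.
\end{proof}

\section{Approximate sparsity and methodological scope}
\label{sec:scope}

Weak modes outside the dominant support add a term to the error bound. We record
it and then state the limits of the results.

\subsection{Weak modes as a perturbation}

\begin{proposition}[Stability under a coefficient tail]
Let $Y=Y_\Sset+w$, where $Y_\Sset$ is $s$-sparse with support $\Sset$ and
$w=\sum_{\beta\in\A\setminus\Sset}c_\beta\Psi_\beta$. For $m,N,\delta$ as in
Proposition~\ref{prop:error}, with probability at least $1-2\delta$ a best
$s$-sparse fit satisfies
\[
\lVert\widehat Y-Y_\Sset\rVert_*\le\sigma+
\Bigl(\frac N{m\delta}\sum_{\beta\in\A\setminus\Sset}
(\omega_\beta|c_\beta|)^{q_0}\Bigr)^{1/q_0}.
\]
\end{proposition}

\begin{proof}
The tail adds $2\norm w_N$ to the right side of \eqref{eq:basic}, so the error is
at most $\sigma+\norm w_N$. We have $\E\norm{F_\beta}_N^{q_\beta}\le N/m$ and
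$N\ge m$. Jensen's inequality gives $\E\norm{F_\beta}_N^{q_0}\le N/m$. Now use
subadditivity of $\norm\cdot_N^{q_0}$ and Markov's inequality.
\end{proof}

\subsection{Limitations and open questions}

The results concern inputs drawn from $\rho$. The conditional theorem of
\cite{DY} also admits quadrature designs, and our lower bound does not apply to
chosen inputs. Our estimators differ from CH-PC, and we do not claim that the
Hankel decoder attains the same rate. The coordinate degree $p$ is fixed. The
exponents $C$ come partly from compactness and are not optimized, so the gain is
asymptotic in $k$. Theorem~\ref{thm:main} is polynomial in $s$, but the running
time in Theorem~\ref{thm:fast} is exponential in $s$. We do not know whether
that is necessary at the optimal sample size.

\section{Explicit rates}
\label{sec:rates}

We now take identical marginals and
$\A=\{\alpha\in\{0,\ldots,p\}^d:|\alpha|_0\le k\}$. The case $k=d$ is the full
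tensor-product set. For $\nu\in\mathbb R$ define
\[
\mathcal E_p(\nu)=\max_{1\le a\le p}\ \max_{0\le q\le2}
\bigl(-q\nu-\log\E|\psi_a|^q\bigr),\qquad B_p=e^{\mathcal E_p(0)}>1 .
\]

\begin{corollary}[Exact exponent]
Fix $0<\delta<1/4$. Let $k\to\infty$ with $\log s+\log\log d=o(k)$ and
$k^{-1}\log\lambda\to\nu$. Then
\[
k^{-1}\log N_*(\delta)\to\mathcal E_p(\nu).
\]
In particular, $N_*(\delta)=B_p^{k+o(k)}$ for fixed $\lambda$. If also
$s\log^2d=o(k)$, the decoder of Theorem~\ref{thm:fast} uses $B_p^{k+o(k)}$
observations and operations.
\end{corollary}

\begin{proof}
Since $\E|\psi_a|^q\le1$ for $q\le2$, we have
$m_*=\max_{a,q}\lambda^{-q}(\E|\psi_a|^q)^{-k}$. Thus
$k^{-1}\log m_*\to\mathcal E_p(\nu)\ge0$. By Theorem~\ref{thm:main}, every limit
point of $k^{-1}\log N_*$ lies between $\mathcal E_p(\nu)$ and
$\max\{\mathcal E_p(\nu),\eta\}$, for every $\eta>0$. For the last assertion,
apply Theorem~\ref{thm:fast} with $\eta<\log B_p$.
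\end{proof}

\subsection{Example 1: multilinear Legendre expansions}

For uniform inputs on $[-1,1]$, $\E|\psi_1|^q=3^{q/2}/(q+1)$. The minimum is
attained at $q=2/\log3-1$, and
\[
B_1=\frac{2\sqrt3}{e\log3}=1.1599\ldots .
\]
The coherence of this system is $3^k$.

No refinement of a restricted isometry estimate can reach $B_1^k$. Let
$|\alpha|_0=k$ and $D=\E\psi_1^2\log\psi_1^2=\log3-2/3$. For fixed $\zeta>0$,
the set $E=\{\Psi_\alpha^2\ge e^{k(D-\zeta)}\}$ has probability at most
$e^{-k(D-\zeta)}$. The law of large numbers under $\Psi_\alpha^2\rho$ gives
$\E[\Psi_\alpha^2\mathbf 1_{E^c}]\to0$. If $N\le e^{k(D-2\zeta)}$, the sample
misses $E$ with probability tending to one, and so
$N^{-1}\norm{\Psi_\alpha}_N^2\to0$ in probability. Preserving the norm of even
this one mode therefore needs the base $e^D=1.540\ldots$. Support recovery is
possible with exponentially fewer observations.

\subsection{Example 2: Legendre expansions of higher degree}

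Jensen's and H\"older's inequalities give $\E|\psi_a|^q\ge(\E|\psi_a|)^2$ for
$0\le q\le2$. For $a=1,2,3$ the right side equals $3/4$, $20/27$ and
$1183/1600$. Hence $B_p<1.36$ for $p\le3$.

The base also stays bounded as $p$ grows. With $x=\cos\vartheta$, the sharpened
Bernstein inequality \cite{Lo} states that $\psi_a^2\sin\vartheta\le4/\pi$.
Therefore
$|\psi_a|^q\ge\min\{\psi_a^2,1\}\ge\frac\pi4\psi_a^2\sin\vartheta$. Write
$\psi_a=\sqrt{2a+1}\,P_a$. The coefficient of $\sin((a+1)\vartheta)$ in
$P_a(\cos\vartheta)\sin\vartheta$ is $g_a=4^{-a}\binom{2a}a$. Wallis's
inequality gives $g_a^2\ge1/(\pi(a+\frac12))$. Thus
\[
\E|\psi_a|^q\ge\frac\pi4\Bigl(a+\frac12\Bigr)
\int_0^\pi P_a(\cos\vartheta)^2\sin^2\vartheta\,d\vartheta
\ge\frac\pi4\Bigl(a+\frac12\Bigr)\frac\pi2g_a^2\ge\frac\pi8 .
\]
So $B_p\le8/\pi<2.55$ for every $p$. Together with Example~1, this gives
$B_p<p+1$ for all $p\ge1$. On tensor-product sets the optimal rate $B_p^d$ is
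thus exponentially smaller than both the CH-PC probe scale $(p+1)^d$ and the
coherence $(2p+1)^d$.

\section{Conclusion}

For noisy Monte Carlo data, the exponential cost of identifying a sparse
polynomial-chaos support equals that of detecting the least visible single
candidate mode. Sparsity, cancellation and the unknown support add only
polynomial and logarithmic factors. This replaces a conditional recovery
guarantee by a sample bound with the exact exponent, and for few active modes a
dictionary-free decoder has the same exponent in running time. It remains to
make that running time polynomial in the sparsity and to let the coordinate
degree grow with the interaction order.

\end{document}
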